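\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\lv}{\underline{v}}
\newcommand{\ip}{\bar\phi}
\newcommand{\cS}{\mathcal{S}}

\title{Optimal Auctions for Consecutive Ad Slots with a Constant Number of Peaks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A publisher sells a row of ad slots of differing qualities. Each buyer needs a publicly known number of consecutive slots and has a private value per unit of quality, drawn independently from a known continuous distribution on a bounded interval. Deng, Goldberg, Sun, Tang and Zhang proved that when the qualities have a constant number of peaks, a truthful auction with optimal expected revenue can be run in polynomial time, given efficient access to the virtual values.

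We give a shorter proof. Beyond Myerson's reduction, which both proofs use, it rests on one move. On a single-peaked stretch, the ad of least weight can be sent to an end without loss, in the direction away from the best slot that it does not occupy. This move replaces both structural lemmas of the original proof and their case analysis. One recurrence then handles every fixed number of peaks, with no separate enumeration of the buyers at the valleys. The distributions need not be regular.
\end{abstract}

\section{Introduction}

In the position auctions of Edelman, Ostrovsky and Schwarz~\cite{EOS} and Varian~\cite{Var}, every ad fills one slot, and the best allocation is found by sorting. A banner or a television commercial may need several adjacent slots. The seller then faces a packing problem, which is NP-hard for arbitrary slot qualities~\cite{DGSTZ}.

The main theorem of Deng, Goldberg, Sun, Tang and Zhang~\cite[Theorems 3.1 and 4.1]{DGSTZ} is that the revenue-optimal Bayesian auction is nevertheless computable in polynomial time when the qualities have a constant number of peaks. The difficulty lies in a structural claim for one peak: in some optimal allocation, the $s$ highest-ranked buyers together occupy an interval, for every $s$. We prove this claim by a one-paragraph induction and deduce the whole theorem from it.

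\subsection{Our Approach}

Myerson's theory gives each buyer a weight, and asks for an allocation that maximizes the weighted sum of the qualities received. We find one in three steps.
\begin{itemize}
\item {\bf Make the lightest ad weightless.} Regard empty slots as ads of weight zero. The ads then fill the row, so subtracting the least weight from all weights changes the objective by a constant.
\item {\bf Move it to an end.} With one peak, find the best slot outside this ad, and send the ad to the end on its other side. Whatever is displaced slides toward that slot without passing it, and so loses no quality.
\item {\bf Count intervals.} With $h$ peaks, rearrange each of the $h$ single-peaked pieces in this way, leaving in place the ads that cross between pieces. The top $s$ buyers then occupy at most $2h-1$ intervals. The occupied set is the state of a dynamic program.
\end{itemize}

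\subsection{Related Works}

The closest work is~\cite{DGSTZ}, and we know of no other proof of its theorem. Our numbering and comparisons refer to its arXiv version. There, Lemma~3.4 closes the gaps between ads, and Lemma~3.5 repeatedly swaps neighbors to remove light ads lying between heavier ones. The swap depends on whether the light ad covers the peak. If it does, there are four subcases according to the lengths of three ads, of which one is written out, through further comparisons of partial sums. For several peaks, the algorithm enumerates the buyers at the valleys and their positions, and runs a second dynamic program for each choice. Our Lemma~\ref{lem:move} never locates the peak or compares lengths, and a single recurrence suffices.

Several ingredients come from~\cite{DGSTZ}: the statement of the interval property, the recurrence for one peak, the idea of setting aside the ads at the valleys, and the application to equilibria. The monotonicity argument is the standard one, also used there. Our contribution is the proof of Lemma~\ref{lem:move} and the uniform treatment of several peaks.

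The interval property resembles the V-shape of optimal schedules around a common due date, which likewise leads to dynamic programs~\cite{HP,HV}. Fang et al.~\cite{FUZS} schedule jobs of equal length under pyramidal electricity prices. Dynamic programming for auctions of intervals goes back to Rothkopf, Peke\v{c} and Harstad~\cite{RPH}. Filling gaps with ads of value zero is a common device, used for example by Gu, P\'al and Ryan~\cite{GPR} for ads of width one or two and decreasing qualities.

\subsection{Organization}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:single} treats one peak and Section~\ref{sec:multi} a constant number of peaks. Section~\ref{sec:eq} records the consequence for competitive equilibria. The appendix evaluates the payment integral, a routine step left implicit in~\cite{DGSTZ}.

\section{Preliminaries}\label{sec:pre}

There are $n$ buyers and a row of slots $[m]=\{1,\dots,m\}$, with qualities $q_1,\dots,q_m\ge0$, not all zero. Write $q(S)=\sum_{j\in S}q_j$. An \emph{interval} is a possibly empty set of consecutive slots, and a \emph{block} is a nonempty interval. Buyer $i$ has a public demand $d_i\ge1$. An \emph{allocation} consists of disjoint sets $X_1,\dots,X_n$, where $X_i$ is empty or a block of $d_i$ slots. Buyer $i$ receives quality $t_i=q(X_i)$. If her value is $v_i$ and she pays $p_i$, her utility is $v_it_i-p_i$.

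An interval $P$ is \emph{single-peaked} if the qualities on it are first non-decreasing and then non-increasing; either part may be empty. Its subintervals are then single-peaked too, and
\begin{equation}\label{eq:peak}
q_b\ge\min\{q_a,q_c\}\qquad\text{for all } a\le b\le c \text{ in } P.
\end{equation}
The qualities have \emph{at most $h$ peaks} if $[m]$ can be cut into at most $h$ single-peaked intervals. A sequence with $h$ local maxima has this property, as one sees by cutting at its valleys.

\subsection{Bayesian Mechanism Design}

Like~\cite{DGSTZ}, we work in the setting of Myerson~\cite{Mye}. The values are independent, and $v_i$ has a known distribution $F_i$ with a positive continuous density $f_i$ on a bounded interval $[\lv_i,\overline v_i]$. A mechanism maps the reports $\vec v$ to an allocation and payments, possibly at random, in which case $t_i(\vec v)$ and $p_i(\vec v)$ denote expectations. Its revenue is $\E[\sum_ip_i(\vec v)]$.

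A mechanism is \emph{incentive compatible} (IC) if a truthful report maximizes each buyer's utility whatever the others report. It is \emph{Bayesian incentive compatible} (BIC) if this holds in expectation over the others' truthful reports. It is \emph{individually rational} (IR) if a truthful buyer has nonnegative expected utility at each of her values. We call a mechanism \emph{optimal} if it has the largest revenue among BIC and IR mechanisms. (In~\cite{DGSTZ}, IR is implicit in the normalization of the payments.)

The \emph{virtual value} is $\phi_i(z)=z-(1-F_i(z))/f_i(z)$. The \emph{ironed virtual value} is $\ip_i(z)=G_i'(F_i(z))$, where $G_i$ is the greatest convex minorant of $u\mapsto\int_0^u\phi_i(F_i^{-1}(x))\,dx$ on $[0,1]$. It is non-decreasing. It equals $\phi_i$ in the \emph{regular} case, in which $\phi_i$ is already non-decreasing.

Running times of auctions count arithmetic operations and evaluations of the $\ip_i$. For exact deterministic payments we also allow inversion of $\ip_i$, that is, finding the endpoints of $\{z:\ip_i(z)=y\}$. Even the optimal price for one buyer and one slot is such an inverse. The appendix shows that randomized payments need no inversion.

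\section{Optimal Auction for the Single Peak Case}\label{sec:single}

The only outside result in the proof of the main theorem is the following.

\begin{lemma}[{Myerson~\cite[Lemmas 2 and 3 and Section 6]{Mye}}]\label{lem:mye}
Every BIC and IR mechanism has revenue at most $\E[\sum_i\ip_i(v_i)t_i(\vec v)]$. Suppose that, for every $i$ and $v_{-i}$, an allocation rule makes $t_i$ a non-decreasing function of $\ip_i(v_i)$. Then the payments
\begin{equation}\label{eq:pay}
p_i(\vec v)=v_it_i(\vec v)-\int_{\lv_i}^{v_i}t_i(z,v_{-i})\,dz
\end{equation}
give an IC and IR mechanism for which this bound is an equality.
\end{lemma}

Myerson states this for one item. It applies here because the numbers $t_i/q([m])$ are nonnegative and sum to at most one, so they can be read as probabilities of winning that item.

The task is therefore to maximize the \emph{weight} $\sum_iw_iq(X_i)$ of an allocation, for given real numbers $w_i$. The next lemma contains all the structure we need.

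\begin{lemma}\label{lem:move}
Let $B_1,\dots,B_r$ be disjoint blocks in a single-peaked interval $P$, with weights $w_1\ge\dots\ge w_r\ge0$. The blocks can be moved to disjoint positions in $P$, without decreasing $\sum_iw_iq(B_i)$, so that $B_1\cup\dots\cup B_s$ is an interval for every $s$.
\end{lemma}

\begin{proof}
Append each uncovered slot to the list as a block of weight zero. It thus suffices to treat blocks that partition $P$, which we do by induction on their number $r$. Let $r\ge2$, as otherwise there is nothing to prove. Subtracting $w_r$ from every weight lowers the objective of every arrangement by the same amount $w_rq(P)$, so we may assume $w_r=0$.

Let $c$ be a slot of highest quality in $P\setminus B_r$. By symmetry, assume that it lies to the right of $B_r$. Move $B_r$ to the left end of $P$, shifting the blocks that it passes to the right by $d=|B_r|$. A slot $j$ of a shifted block is replaced by $j+d$, where $j<j+d<c$. By~\eqref{eq:peak} and the choice of $c$,
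\[
q_{j+d}\ \ge\ \min\{q_j,q_c\}\ =\ q_j .
\]
So the objective does not decrease. Now $B_1,\dots,B_{r-1}$ partition a subinterval of $P$, and we apply the induction hypothesis to them.
\end{proof}

Number the buyers so that $w_1\ge\dots\ge w_n$. Let $\cS_k$ be the family of unions of at most $k$ intervals. Call an allocation \emph{$k$-compact} if $X_1\cup\dots\cup X_s\in\cS_k$ for every $s$. For $S\in\cS_k$, let $g[s,S]$ be the largest weight of a $k$-compact allocation to the first $s$ buyers that covers exactly $S$, or $-\infty$ if there is none. Thus $g[0,\emptyset]=0$, and $g[0,S]=-\infty$ for $S\ne\emptyset$. Since buyer $s$ receives either nothing or a block,
\begin{equation}\label{eq:dp}
g[s,S]=\max\Big\{\,g[s-1,S],\ \ \max_I\big(g[s-1,S\setminus I]+w_sq(I)\big)\Big\},
\end{equation}
where $I$ ranges over the blocks of $d_s$ slots with $I\subseteq S$ and $S\setminus I\in\cS_k$.

Tracing back from the largest $g[n,S]$ gives a $k$-compact allocation of largest weight. All ties, including those in the sorting, are broken by a fixed rule. For fixed $k$ there are $O(m^{2k})$ sets $S$ and at most $m$ choices of $I$, so this takes $O(nm^{2k+1})$ time after sorting. For $k=1$, the block $I$ must be the first or last $d_s$ slots of $S$. Then~\eqref{eq:dp} is exactly recurrence~(3) of~\cite{DGSTZ}, and takes $O(nm^2)$ time.

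Let $M_k$ be the mechanism that allocates by~\eqref{eq:dp} with $w_i=\ip_i(v_i)$ and charges~\eqref{eq:pay}.

\begin{theorem}\label{thm:single}
In the setting of Section~\ref{sec:pre}, if the qualities have a single peak, then $M_1$ is IC, IR and optimal.
\end{theorem}

\begin{proof}
Take an allocation of maximum weight, discard any winners with $w_i<0$, and apply Lemma~\ref{lem:move} with $P=[m]$. The result is $1$-compact and still has maximum weight. Hence~\eqref{eq:dp} maximizes the weight over all allocations.

The rest of the proof uses only this fact. Fix all weights but $w_i$. For $w_i=y$ and $w_i=y'>y$, let $t,t'$ be the qualities given to buyer $i$, and $Q,Q'$ the contributions of the other buyers to the objective. Then $yt+Q\ge yt'+Q'$ and $y't'+Q'\ge y't+Q$. Adding gives $(y'-y)(t'-t)\ge0$, so $t_i$ is a non-decreasing function of $w_i$. By Lemma~\ref{lem:mye}, the mechanism is IC and IR, its revenue is $\E[\max_X\sum_i\ip_i(v_i)q(X_i)]$, and no BIC and IR mechanism earns more.
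\end{proof}

\section{Multiple Peaks Case}\label{sec:multi}

With more peaks, only the parameter $k$ changes.

\begin{theorem}\label{thm:multi}
Fix $h$, and suppose that the qualities have at most $h$ peaks. For any real weights, recurrence~\eqref{eq:dp} with $k=2h-1$ finds an allocation of maximum weight, in $O(nm^{4h-1})$ time after sorting. In the setting of Section~\ref{sec:pre}, the mechanism $M_{2h-1}$ is IC, IR and optimal, and runs in polynomial time.
\end{theorem}

\begin{proof}
Cut $[m]$ into at most $h$ single-peaked pieces. Take an allocation of maximum weight in which every winner has $w_i\ge0$. At most $h-1$ of its blocks cross a cut; leave these in place. Such a block can meet a piece only in an initial or final segment. So what remains of each piece is a single-peaked interval, and every other block lies in one of these intervals. Apply Lemma~\ref{lem:move} to each of them, listing its blocks in the order of their buyers.

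For every $s$, the first $s$ buyers now occupy one interval in the remainder of each piece, together with at most $h-1$ crossing blocks. The allocation is thus $(2h-1)$-compact, and so~\eqref{eq:dp} maximizes the weight over all allocations. The second paragraph of the proof of Theorem~\ref{thm:single} now shows that $M_{2h-1}$ is IC, IR and optimal. Each payment is the integral of a monotone function with at most $m+1$ values, and takes $O(m^2)$ further runs of~\eqref{eq:dp} by Appendix~\ref{app:pay}.
\end{proof}

\section{Competitive Equilibrium}\label{sec:eq}

The equilibrium algorithm of~\cite[Theorem 5.1]{DGSTZ} rests on the same structural claim, so it inherits the shorter proof. We include the deduction, which follows~\cite{GS,DGSTZ}.

Let the values be known. Given slot prices $\pi_j\ge0$, put $u_i(S)=v_iq(S)-\pi(S)$. A pair $(X,\pi)$ is a \emph{competitive equilibrium} if unsold slots have price zero and each $X_i$ maximizes $u_i$ among the empty set and the blocks of $d_i$ slots.

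\begin{theorem}
For rational values and qualities with a constant number of peaks, one can decide in polynomial time whether a competitive equilibrium exists, and if so find one of maximum revenue.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:multi}, we can find an allocation $Y$ maximizing $W(Y)=\sum_iv_iq(Y_i)$. For any equilibrium $(X,\pi)$,
\[
\sum_iu_i(Y_i)\ \ge\ W(Y)-\pi([m])\ \ge\ W(X)-\pi([m])\ =\ \sum_iu_i(X_i).
\]
Since $u_i(X_i)\ge u_i(Y_i)$ for each $i$, all these inequalities are equalities. Hence $(Y,\pi)$ is an equilibrium with the same revenue $\pi([m])$. It remains to maximize $\pi([m])$ subject to $(Y,\pi)$ being an equilibrium. This is a linear program with $O(nm)$ constraints.
\end{proof}

\section{Conclusion and Discussion}

The shape of the qualities enters the rearrangement through a single use of~\eqref{eq:peak}. Choosing the best slot \emph{outside} the lightest ad is what removes the case analysis: it no longer matters whether that ad covers the peak, or how long its neighbors are.

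We have not tried to optimize the running time. For $h\ge2$, the enumeration in~\cite{DGSTZ} fills $O((mn)^{h-1})$ tables of size $O(nm^{2h})$. Our bound is linear in $n$ after sorting, but has a higher power of $m$. The hardness results and the envy-free pricing algorithm of~\cite{DGSTZ} are separate from the theorem proved here, and we have not revisited them.

\appendix
\section{Computing the Payments}\label{app:pay}

\paragraph{Exact payments.}
We use the parametric method of Eisner and Severance~\cite{ES}. Fix $i$ and the other buyers' weights. The maximum weight of an allocation when $w_i=y$ is
\[
H(y)=\max_I\,\big(y\,q(I)+C_I\big).
\]
Here $I$ ranges over the at most $m+1$ possible sets $X_i$, and $C_I$ is the largest weight that the other buyers can obtain outside $I$. A run of~\eqref{eq:dp} at $y$ reveals one of these lines that attains $H(y)$. Its slope $\tau(y)$ is the quality given to buyer $i$.

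Run~\eqref{eq:dp} at both ends of $J=[\ip_i(\lv_i),\ip_i(v_i)]$. Then repeatedly form the maximum $L$ of the lines found so far and run~\eqref{eq:dp} at the breakpoints of $L$ in $J$, until a round reveals no new line. This takes $O(m^2)$ runs. At the end $L\le H$, with equality at the ends of $J$ and at these breakpoints. Since $H$ is convex, $L=H$ on $J$.

At the points just listed, $\tau$ has been computed, and between them it is the slope of $L$. Inverting $\ip_i$ at these points gives the step function $t_i(z,v_{-i})=\tau(\ip_i(z))$ explicitly, and hence the integral in~\eqref{eq:pay}.

\paragraph{Payments without inversion.}
If $\ip_i$ can only be evaluated, one can sample the integral, as in Archer et al.~\cite{APTT}. Draw $z$ uniformly from $[\lv_i,v_i]$ and charge $v_it_i(\vec v)-(v_i-\lv_i)\,t_i(z,v_{-i})$. This takes one extra run per buyer, and the expected charge is exactly~\eqref{eq:pay}. The resulting randomized mechanism is therefore also IC (in expectation over $z$), IR and optimal.

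\end{document}
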